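# Learning Gaussian Tree Models Up to $k$ Errors: Exact Exponents and Extremal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the Chow–Liu algorithm misses at least $k$ edges of a Gaussian tree model. For $k=1$, Tan, Anandkumar and Willsky showed that the star minimizes an approximation to the error exponent, and that the chain maximizes it when all correlations are below 0.63. We treat the true exponent, arbitrary correlations and general $k$. The exponent of the star is found exactly. It is the smallest among all trees with the same edge correlations once $k$ exceeds a threshold that does not depend on the number of nodes. For every $k$, it is the smallest up to a bounded factor that tends to one as the exponent tends to zero. If errors are counted at a single node, it is exactly the smallest for every $k$. We also determine the exponent of every tree, up to constant factors, from its degree sequence. The chain has the largest possible order, $\Theta(k)$, whereas the star has exponent $\frac12\log k+O(1)$.

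## I. Introduction

Tree models describe many dependent variables with few parameters, and their maximum-likelihood structure is a maximum-weight spanning tree (MWST) [2]. The probability that this estimate is wrong decays exponentially in the sample size. Tan, Anandkumar and Willsky [1] asked which Gaussian trees make the decay slowest and fastest, and identified the star and the chain.

Their criterion treats one wrong edge like a thousand. It is also governed by three-node subtrees, so it sees little of the shape of the tree. For example, when all edge correlations are equal, every tree has the same approximate exponent.

We therefore ask three questions about the event that at least $k$ edges are wrong. (i) Can its exponent be computed without approximation? (ii) Are the star and the chain still extremal? (iii) How far apart are they, and where do the other trees lie?

### A. Summary of Main Results

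Theorem 6 gives the exponent of the star as a minimum over one scalar, and proves that the star is the hardest structure in the senses listed in the abstract. Theorem 7 gives the order of the exponent for every tree. It follows that the chain is easiest up to a constant factor, and that its exponent exceeds that of the star by a factor of order $k/\log k$, even for equal correlations (Corollary 8). No other estimator avoids the logarithmic worst case (Proposition 9).

The reason for the gap is that errors at a hub can share a cause. If the samples of the hub happen to resemble those of one neighbor, all its other neighbors are cheaply misattached.

### B. Related Work

The closest result is the extremal theorem of [1]. It concerns $k=1$ and a quadratic approximation to the exponent, designed for the very noisy regime. We adopt its formulation, in which the edge correlations are fixed and the tree varies. The reduction of the case $k=1$ to a single crossover is due to [3]. It does not apply for $k\ge2$, where crossovers interact.

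For exact recovery of homogeneous Ising trees, Tandon, Tan and Zhu [4] showed that the degrees enter only the prefactor of the error probability. Sample complexity bounds for Ising and Gaussian trees appear in [5], [6], and lower bounds for approximate recovery of Ising models in [7]. We know of no earlier determination of the exponent of $k$ errors.

Li, Wei, Wang and Yuan [8] used a symmetry argument to compute the Chernoff information of two unit-variance Gaussian trees that differ in one edge. Their value corresponds to setting $t=1$ in (3) below. Our averaging of quadratic forms is a version of the classical Bhattacharyya bound. Charging a missed edge to a heavier pair across its cut is also standard [3], [5].

### C. Paper Outline

Section II defines the exponents. Section III bounds the cost of one and of many crossovers. Section IV contains the extremal results, and Section V lists what remains open. The longer proofs are in the appendices.

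## II. Preliminaries and Problem Statement

### A. Gaussian Tree Models

Let $p=\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be Markov on a tree $T=(\mathcal V,\mathcal E)$ with $d\ge3$ nodes and nonzero edge correlations. Rescaling or negating a variable does not affect the estimator. We thus take unit variances and $\rho_e\in(0,1)$. The correlation $\rho_{ij}$ of any pair is the product of the $\rho_e$ on its path. Put
$$a=\min_e\rho_e,\quad b=\max_e\rho_e,\quad \lambda(\rho)=\frac{\rho^2}{1-\rho^2},\quad \kappa(\rho)=\frac{\rho}{1-\rho^2},$$
so that $\kappa^2=\lambda(1+\lambda)$. Write $\lambda_e=\lambda(\rho_e)$ and $\Lambda(F)=\sum_{e\in F}\lambda_e$. Let $\Lambda_k$ be the sum of the $k$ smallest $\lambda_e$.

Unless called absolute, constants $C$ depend only on $a$ and $b$, and may change from line to line. They never depend on $d$, $k$ or $T$.

### B. The Chow–Liu Estimator

For $S\succ0$, let $q=\mathcal N(0,S)$, $\sigma_i^2=S_{ii}$ and $r_{ij}=|S_{ij}|/(\sigma_i\sigma_j)$. Call $S$ *generic* if the weights $r_{ij}$ are distinct, and let $\hat{\mathcal E}$ then be their MWST. When $S$ is the empirical covariance, $\hat{\mathcal E}$ is the Chow–Liu estimate. The edges of $\mathcal E\setminus\hat{\mathcal E}$ are *missed*.

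We often use the *cut property*: the heaviest pair leaving a set of nodes belongs to $\hat{\mathcal E}$. In particular, $\hat{\mathcal E}$ joins $u$ to the node $w(u)\ne u$ that maximizes $r_{uw}$. Define
$$\delta_u=\sigma_u^2\,(1-r_{u,w(u)}).$$

Let $D=D(q\|p)$. Let $D_U$ be the divergence between the marginals on $U$, and let $D_{W|U}=D_{W\cup U}-D_U\ge0$. Expectations are under $q$. We write $f(x)=x-1-\log x$, and recall that for $m\times m$ matrices $M,S\succ0$,
$$\operatorname{Tr}(MS)-\log\det S-m\ \ge\ \log\det M,\tag{1}$$
with equality at $S=M^{-1}$.

### C. Problem Statement

For $n$ i.i.d. samples and $1\le k\le d-2$, define
$$K_k(p)=\lim_{n\to\infty}-\frac1n\log\mathbb P\big(|\mathcal E\setminus\hat{\mathcal E}|\ge k\big).\tag{2}$$
Define $K_k^{\rm nbd}(p)\in[0,\infty]$ in the same way for the event that $k$ missed edges share a node. Both reduce to the usual error exponent at $k=1$. The range of $k$ is the natural one, since a star cannot lose all $d-1$ edges. We compare models that have the same multiset of edge correlations.

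## III. Deriving the Error Exponent

**Proposition 1 (Variational Formula).** *The limit (2) exists and equals the infimum of $D$ over generic $S$ with at least $k$ missed edges. Also, $K_k(p)\le D$ for any $S\succ0$ for which some MWST misses at least $k$ edges. The corresponding statements hold for $K_k^{\rm nbd}$.*

*Proof:* By Cramér's theorem [9], the empirical covariance satisfies a large-deviation principle. Its rate is $D$ on positive definite matrices and $+\infty$ elsewhere. The empirical covariance is almost surely generic for $n\ge d$. The generic matrices in the error event form an open set, and $D$ has the same infimum on this set as on its closure. This proves the first claim.

For the second, slightly increase the weights on the given MWST, and then perturb to a generic matrix. ∎

### A. The Cost of One Crossover

For $\Lambda\ge0$ and $0\le c<1$, define $J=\frac12\log H$, where
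$$H(\Lambda,c)=1+\min_{t>0}\left\{\frac{(t-1/t)^2}{4(1-c^2)}+\frac{\Lambda}{4}(1-2ct+t^2)\right\}.\tag{3}$$

**Lemma 2 (Properties of $H$).**

(a) *$H$ is concave and increasing in $\Lambda$, and $H(0,c)=1$.*

(b) *For $\Lambda>0$, $H$ is strictly decreasing in $c$.*

(c) *We have $H\le1+\Lambda(1-c)/2$. For $c>0$,*
$$0\le H-1-\tfrac14\Lambda(1-c^2)\le\frac{1-c^2}{4c^2}.$$

(d) *For any two nodes $u,w$,*
$$\min_S\big\{D_{\{u,w\}}+\tfrac14\Lambda\sigma_u^2(1-r_{uw})\big\}=J(\Lambda,\rho_{uw}),$$
*and the minimum is attained with $S_{uw}\ge0$.*

*Proof:* See Appendix A. ∎

Orient an edge as $e=(u,v)$. Its *branch* $B_e$ is the component of $T-e$ that contains $v$. A *witness* for $e$ is a pair $(i,j)\ne(u,v)$ with $j\in B_e$, $i\notin\{v,j\}$ and $r_{ij}\ge r_{uv}$. It is *external* if $i\notin B_e$. By the cut property, every missed edge has an external witness.

Given a witness, set $W=\{v,j\}$ and
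$$\Delta=\mathbb E\,D\big(q(x_W\mid x_u,x_i)\,\big\|\,p(x_W\mid x_u)\big).$$
If $U$ contains $u,i$ and is disjoint from $B_e$, then $p(x_W\mid x_U)=p(x_W\mid x_u)$. Convexity of the divergence then gives
$$D_{B_e|U}\ge D_{W|U}\ge\Delta.\tag{4}$$

**Lemma 3 (Crossover Cost).** *Every witness satisfies $\Delta\ge\tau$, where the toll $\tau$ has one of two forms.*

- *Type I, when $j=v$:* $\ \tau=\frac14\lambda_e\sigma_u^2(1-r_{ui})\ge\frac14\lambda_e\delta_u$.
- *Type II, when $j\ne v$:* $\ \tau=\frac12(\log g+\gamma\sigma_u^2)$, *for some $g\ge1$ and $\gamma\ge0$ with $g(1+\gamma)\ge H(\lambda_e,\rho_{vj})$.*

*Proof (Idea):* Average the quadratic form of $p$ with its mirror image, in which the witness plays the role of $e$. See Appendix A. ∎

We record three consequences. Put $c_0=J(\lambda(a),b)>0$. Since $\gamma\ge\log(1+\gamma)$ and $\lambda_e/4\ge c_0$, every toll satisfies
$$\tau\ge c_0\min\{1,\delta_u\}.\tag{5}$$

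Next, take a toll of type II, and let $N=\mu/\lambda_e\ge1$ and $0<\theta\le1$. Minimizing over $\sigma_u$, and then using $g^N\ge1+N(g-1)$ and Lemma 2(a),(b), gives
$$\begin{aligned}\exp\big\{2D(q_u\|\mathcal N(0,\theta))+2N\tau\big\}&\ge g^N(1+N\gamma\theta)\\&\ge1+\theta N\big(H(\lambda_e,\rho_{vj})-1\big)\\&\ge1+\theta\big(H(\mu,b)-1\big).\end{aligned}\tag{6}$$

Finally, let $\rho_e^*$ be the largest correlation on an edge adjacent to $e$. For an external witness, combine (4) with Lemma 2(d) for type I, or with (6) at $N=\theta=1$ for type II. This shows that
$$e\text{ is missed}\ \Longrightarrow\ D\ge J(\lambda_e,\rho^*_e)\ge c_0.\tag{7}$$

### B. The Cost of Many Crossovers

In this subsection $S$ is generic.

**Lemma 4 (Disjoint Branches).** *Let $F$ be a nonempty set of oriented missed edges with pairwise disjoint branches. Let $A$ be the set of nodes outside these branches, and suppose that $u\in A$ for each $(u,v)\in F$. Then some $e\in F$ has a toll $\tau$ with*
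$$D\ge D_A+\frac{\Lambda(F)}{\lambda_e}\,\tau.$$

*Proof:* We proceed as in Prim's algorithm, starting from $U=A$. The heaviest pair leaving $U$ enters some branch $B_e$. It lies in $\hat{\mathcal E}$, so it differs from $e$ and is a witness for $e$. By (4), $D_{B_e|U}\ge\tau_e$. Add $B_e$ to $U$ and repeat. We obtain $D\ge D_A+\sum_{e\in F}\tau_e$. Now choose $e$ to minimize $\tau_e/\lambda_e$. ∎

Missed edges can also be nested, and the next lemma limits how often this happens. Root $T$ anywhere and orient the edges away from the root. Let $\mathcal U$ be the set of nodes with a missed edge to a child. Call a missed edge *terminal* if its branch contains no missed edge.

**Lemma 5 (Errors Occur at Few Nodes).**

(a) *For every $Y\subseteq\mathcal V$, $\ \sum_{u\in Y}\log(1/\delta_u)\le4D+C_0|Y|$, where $C_0>0$ depends only on $b$.*

(b) *$|\mathcal U|\le CD$.*

(c) *At most $|\mathcal U|$ missed edges are not terminal.*

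*Proof:* See Appendix B. ∎

## IV. Extremal Structures for Learning

### A. Main Result: The Worst Tree Structure

Define $K_k^*=J(\Lambda_k,b)$. This number depends only on the multiset of edge correlations.

**Theorem 6 (Extremality of the Star).** *Let $1\le k\le d-2$, and let $p$ be any Gaussian tree model.*

(a) *If $T$ is a star, then $K_k(p)=K_k^{\rm nbd}(p)=K_k^*$.*

(b) *For every $k$, $\ K_k^{\rm nbd}(p)\ge K_k^*$.*

(c) *There is a threshold $k_0(a,b)$, independent of $d$ and $T$, such that $K_k(p)\ge K_k^*$ for $k=1$ and for all $k\ge k_0$.*

(d) *There is an absolute constant $C$ such that, for every $k$,*
$$K_k^*\le K_k(p)\Big(1+C\min\big\{1,\sqrt{K_k(p)}\big\}\Big).$$

*Proof (Idea):* In the star, the $k$ weakest leaves all move to the strongest leaf, and they share the cost of bringing that leaf close to the hub. Lemma 4 shows that disjoint branches cannot share a cost more efficiently. If a configuration were cheaper than that of the star, Lemma 5 would leave only $O(\log k)$ nested errors. These are too few to repay the cost of nesting. See Appendices C, D and E. ∎

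Parts (a)–(c) involve no approximation and no restriction such as $b<0.63$. Part (d) shows that, for every $k$, the star is extremal to first order when the exponent is small, which is the very noisy regime.

### B. Influence of the Degrees and the Best Tree Structure

Define
$$L_k(T)=\min\Big\{\sum_v\log(1+k_v):\ k_v\in\{0,\dots,\deg v-1\},\ \sum_vk_v=k\Big\}.$$
The constraints are feasible because $\sum_v(\deg v-1)=d-2$.

**Theorem 7 (Exponent of an Arbitrary Tree).** *For $1\le k\le d-2$,*
$$C^{-1}L_k(T)\le K_k(p)\le C\,L_k(T).$$

*Proof:* See Appendix F. ∎

**Corollary 8 (Chain versus Star).** *Every tree has $K_k\le Ck$, and every chain has $K_k\ge k/C$. The star satisfies $|K_k-\frac12\log k|\le C$.*

*Proof:* We have $L_k(T)\le k\log2$, with equality for the chain. For the star, use Theorem 6(a) and Lemma 2(c). ∎

*Remark.* The best placement of the correlations depends on $k$. Order them as $\rho_1\ge\dots\ge\rho_{d-1}$.

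For $k=1$, the sorted chain of [1] is an exact maximizer. By (7), its exponent is at least $\min_{l\ge2}J(\lambda(\rho_l),\rho_{l-1})$. In any tree and for any $l\ge2$, one of the $l-1$ strongest edges is adjacent to one of the others. Apply the construction of Appendix C to these two edges, and let the remaining nodes follow $p$ conditionally. This gives $K_1\le J(\lambda(\rho_l),\rho_{l-1})$.

For $k=2$, the sorted chain need not be a maximizer. Take $d=4$ and correlations $b>c>\epsilon$. The sorted chain has $K_2\le J(\lambda(c),b)+O(\epsilon^2)$, by the same construction with the last node made independent. The chain $(b,\epsilon,c)$ must lose an end edge, so it has $K_2\ge J(\lambda(c),c)$ by (7). The latter is larger for small $\epsilon$.

### C. Other Estimators

**Proposition 9 (Converse).** *Let $2k-1\le d-2$. For any tree-valued estimator, some model with the given edge correlations satisfies*
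$$\liminf_{n\to\infty}-\tfrac1n\log\mathbb P(\text{at least $k$ missed edges})\le K_k^*+\tfrac12\log\frac{4\lambda(b)}{\lambda(a)}.$$

*Proof:* Let $p$ be the star with hub $u$ and strongest leaf $w$. Obtain $p'$ by moving the $2k-1$ weakest leaves to $w$. The two trees have $d+2k-2$ edges in their union, so any tree misses at least $k$ edges of one of them. The estimator therefore yields a test between $p$ and $p'$. The exponent of the larger error probability of a test is at most the Chernoff information [12].

The unmoved leaves other than $w$ do not affect the likelihood ratio. Once they are discarded, exchanging $u$ and $w$ exchanges $p$ and $p'$. Hence the Chernoff information is attained at parameter $\frac12$. Integrating out the moved leaves shows that it equals $\frac12\log(1+\Lambda_{2k-1}(1-b)/2)$. Now use $\Lambda_{2k-1}\le2\Lambda_k\lambda(b)/\lambda(a)$ and Lemma 2(c). ∎

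Together with Theorem 6(c), this shows that for $k\ge k_0$ the worst-case exponent of Chow–Liu is optimal up to an additive constant.

## V. Conclusion

Counting errors separates tree structures that exact recovery does not distinguish. The exponent ranges from $\frac12\log k+O(1)$ for the star to $\Theta(k)$ for the chain, and the degrees locate every tree in between. Two questions remain open. We conjecture that Theorem 6(c) also holds for $2\le k<k_0$, where we have proved only part (d). For $k\ge2$, we have identified the maximum exponent only up to a constant factor.

## Appendix A: Proofs of Lemmas 2 and 3

Write $\alpha=(t-1/t)^2/(4(1-c^2))$ and $\beta=1-2ct+t^2=(t-c)^2+1-c^2$.

*Proof of Lemma 2:* Part (a) holds because $H$ is a minimum of increasing affine functions of $\Lambda$. Part (c) follows from the choices $t=1$ and $t=c$, and from $\beta\ge1-c^2$.

For (b), the minimizer lies in $[c,1]$. Substitute $t=1-s(1-c)$ with $s\in[0,1]$. Then
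$$\alpha=\frac{s^2}{4}\,\frac{1-c}{1+c}\Big(1+\frac1t\Big)^2,\qquad\beta=(1-s)^2(1-c)^2+1-c^2.$$
For fixed $s$, both decrease in $c$, the second strictly.

For (d), let $c=\rho_{uw}$. We may assume $S_{uw}\ge0$, since replacing $S_{uw}$ by $|S_{uw}|$ does not increase the objective. Put $t=\sigma_u/\sigma_w$, $\ell=(1,-t)^{\mathsf T}$ and
$$M_t=\frac1{1-c^2}\begin{pmatrix}(1+t^{-2})/2&-c\\-c&(1+t^2)/2\end{pmatrix}+\frac\Lambda4\ell\ell^{\mathsf T}.$$
Because $\sigma_u^2=t^2\sigma_w^2$, twice the objective equals
$$\operatorname{Tr}(M_tS)-\log\det S-2+\log(1-c^2),$$
where $S$ is now the $2\times2$ block. Direct calculation gives $(1-c^2)\det M_t=1+\alpha+\Lambda\beta/4$, so (1) yields the lower bound. For every $t$, the matrix $S=M_t^{-1}$ has $\sigma_u/\sigma_w=t$ and $S_{uw}\ge0$. The bound is therefore attained. ∎

*Proof of Lemma 3:* Write $\rho,\lambda,\kappa$ for the parameters of $e$. Let $Q$ be the quadratic form with $p(x_W\mid x_u)\propto e^{-Q/2}$ and $\min_{x_W}Q=0$. Suppose that $Q'$ is a quadratic form in $(x_W,x_u,x_i)$ with $Q'_{WW}\succ0$ and $\mathbb EQ'\le\mathbb EQ$. Completing the square in $x_W$ and applying (1) to the conditional covariance gives
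$$2\Delta\ge\log\frac{\det Q'_{WW}}{\det Q_{WW}}+\mathbb E\min_{x_W}Q'.\tag{8}$$
Let $\tilde x=\pm(\sigma_u/\sigma_i)x_i$, with the sign chosen so that $\mathbb E\tilde xx_j\ge0$.

*Type I.* Here $Q=(x_v-\rho x_u)^2/(1-\rho^2)$. Replacing $x_u$ by $\tilde x$ does not increase its mean, because $r_{iv}\ge r_{uv}$. Let $Q'$ be the average of the two forms. The determinant ratio is 1, and $\min Q'=\lambda(x_u-\tilde x)^2/4$. The mean of this minimum is at least $\lambda\sigma_u^2(1-r_{ui})/2$.

*Type II.* Put $c=\rho_{vj}$, $t=\sigma_v/\sigma_j$ and $\xi=tx_j$. Then
$$Q=\lambda x_u^2-2\kappa x_ux_v+\lambda x_v^2+\frac{x_v^2-2cx_v\xi/t+\xi^2/t^2}{1-c^2}.$$
Replace $x_u$ by $\tilde x$, and exchange $x_v$ with $\xi$. This does not increase the mean, because $\mathbb E\tilde x^2=\sigma_u^2$, $\mathbb E\xi^2=\sigma_v^2$ and $\mathbb E\tilde x\xi\ge\mathbb Ex_ux_v$. Let $Q'$ again be the average. With $s_\pm=(x_v\pm\xi)/2$ and $m_\pm=(x_u\pm\tilde x)/2$,
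$$Q'=\sum_\pm\big[\lambda m_\pm^2-2\kappa m_\pm s_\pm+(\lambda+A_\pm)s_\pm^2\big],\qquad A_\pm=\frac{1\mp2c/t+t^{-2}}{1-c^2}.$$
Hence $\min Q'=\sum_\pm\gamma_\pm m_\pm^2$, where $\gamma_\pm=\lambda(A_\pm-1)/(\lambda+A_\pm)$. Since $A_-\ge A_+\ge1$, we have $\gamma_-\ge\gamma_+\ge0$. Thus $\mathbb E\min Q'\ge\gamma_+\sigma_u^2$.

In the coordinates $s_\pm$, the block $Q_{WW}$ has diagonal entries $\lambda+A_\pm$ and determinant $4(1+\lambda)/(t^2(1-c^2))$. The determinant ratio $g$ in (8) is therefore at least 1, by Hadamard's inequality. Moreover,
$$g(1+\gamma_+)=\tfrac14t^2(1-c^2)A_+(\lambda+A_-)=1+\alpha+\lambda\beta/4\ge H(\lambda,c).$$
Take $\gamma=\gamma_+$. ∎

## Appendix B: Proof of Lemma 5

Under $p$, each variable has conditional variance at least $1-b^2$ given any set of its non-descendants. Hence, for every set $Y$,
$$(1-b^2)^{|Y|}\le\det\Sigma_Y\le1.\tag{9}$$

*Part (a).* Two-color the tree $\hat{\mathcal E}$, and let $Y'$ be the part of $Y$ in one color class. The set $N=\{w(u):u\in Y'\}$ is disjoint from $Y'$. By Hadamard's inequality and (9), the conditional covariances satisfy
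$$\det S_{Y'|N}\le\prod_{u\in Y'}2\delta_u,\qquad\det\Sigma_{Y'|N}\ge(1-b^2)^{2|Y'|}.$$
Also, $2D\ge2D_{Y'|N}\ge\log(\det\Sigma_{Y'|N}/\det S_{Y'|N})-|Y'|$. Sum over the two classes.

*Part (c).* Map each nonterminal missed edge $e$ to a node of $\mathcal U\cap B_e$ of least depth. Then $e$ is the last missed edge on the path from the root to that node. The map is therefore injective.

*Part (b).* We construct an exceptional set of $O(1+D)$ nodes and show that few missed edges avoid it.

*Step 1: Orthogonalization.* Regard the $x_v$ as vectors in $L^2(q)$. For $v$ with parent $u$, let $z_v=(x_v-\rho_{uv}x_u)/\sqrt{1-\rho_{uv}^2}$. At the root, let $z_v=x_v$. If $j$ is a strict descendant of $y$, then
$$x_j=\rho_{yj}x_y+\sqrt{1-\rho_{yj}^2}\,\sum_w\theta_wz_w,\qquad\sum_w\theta_w^2=1,\quad\sum_w|\theta_w|\le C,\tag{10}$$
where $w$ runs over the path from $y$ to $j$, excluding $y$. The last bound holds because the coefficients are dominated by a geometric sequence of ratio $b$.

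Fix a depth-first preorder of $T$, and a second one in which the order of the children is reversed at every node. A node outside a branch precedes that entire branch in at least one of the two orders.

In either order, let $P_v$ be the span of the variables preceding $v$. Write $z_v=h_vn_v+\pi_v$, where $\pi_v\in P_v$, $h_v>0$, and $n_v$ is a unit vector orthogonal to $P_v$. The $n_v$ are orthonormal. By the chain rule,
$$2D=\sum_v\big(\|\pi_v\|^2+f(h_v^2)\big)\ge\sum_v\|z_v-n_v\|^2.\tag{11}$$

*Step 2: An obstruction to witnesses.* Put $\eta=e^{-C_0-1}$. There is $\epsilon_0(a,b)>0$ for which the following situation cannot occur:

$(*)$ An edge $(u,v)$ with $\delta_u\ge\eta$ has a witness $(i,j)$. In one of the orders, each $w$ on the path from $v$ to $j$ has $\|z_w-n_w\|\le\epsilon_0$, and the projection of $n_w$ on $\operatorname{span}(x_u,x_i)$ has norm at most $\epsilon_0$.

To see this, let $\zeta_1=z_v$ and, if $j\ne v$, let $\zeta_2=(x_j-\rho_{vj}x_v)/\sqrt{1-\rho_{vj}^2}$. Then
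$$2\Delta=\sum_l(\|\zeta_l\|^2-1)-\log\det G,$$
where $G$ is the Gram matrix of the components of the $\zeta_l$ orthogonal to $x_u$ and $x_i$. By (10), both the $\zeta_l$ and these components are within $C\epsilon_0$ of an orthonormal family. Hence $\Delta\le C\epsilon_0$ for small $\epsilon_0$. But $\Delta\ge c_0\eta$ by (5).

*Step 3: The exceptional set.* Fix $\epsilon\in(0,\epsilon_0]$, small in terms of $a$ and $b$. Let $X_1$ consist of the nodes with $\delta_v<\eta$, or with $\|z_v-n_v\|>\epsilon$ in either order. By part (a) and (11), $|X_1|\le C(1+D)$.

Now use the first order. For $w\notin X_1$, let $\omega_w$ be the norm of the projection of $n_w$ on $P_w+\operatorname{span}(x_y:y\in X_1)$. Compute $\det S$ by Gram–Schmidt twice, once in this order and once with $X_1$ moved to the front. Comparing the results gives
$$\prod_{w\notin X_1}(1-\omega_w^2)=\frac{\prod_{y\in X_1}\operatorname{dist}^2(x_y,P_y)}{\det S_{X_1}}.$$
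In the numerator, $\operatorname{dist}^2(x_y,P_y)\ge(1-b^2)h_y^2$, and $-\log h_y^2\le1+f(h_y^2)$. For the denominator, apply $\log x\le1+f(x)$ to the eigenvalues of $\Sigma_{X_1}^{-1}S_{X_1}$. With (9), this gives $\log\det S_{X_1}\le|X_1|+2D$. It follows that $\sum_w\omega_w^2\le C(1+D)$.

Add to $X_1$ all nodes with $\omega_w>\epsilon$. Let $X$ be the closure of the resulting set under lowest common ancestors. Taking this closure at most doubles the size, so $|X|\le C(1+D)$.

*Step 4: Missed edges that avoid $X$.* Let $e=(u,v)$ be missed, with $u,v\notin X$. Then $B_e$ meets $X$. Otherwise an external witness $(i,j)$ would satisfy $(*)$ in the order in which $i$ precedes $B_e$, because the projections there vanish.

Let $\chi(e)\in X$ be the lowest common ancestor of $B_e\cap X$. We claim that $\chi$ is injective on such edges. Suppose that $\chi(e)=\chi(e')$ for another such edge $e'=(u',v')$. The branches are then nested, say $B_{e'}\subsetneq B_e$, and $Z=B_e\setminus B_{e'}$ is disjoint from $X$.

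Let $(i,j)$, with $j\in Z$, be the heaviest pair leaving $Z$. It lies in $\hat{\mathcal E}$, so it differs from $e$ and $e'$ and is heavier than both. There are three cases.

1. Suppose $i\notin B_e$. Then $(i,j)$ is an external witness for $e$, and $(*)$ holds as above.

2. Suppose $i\in B_{e'}$ and the path from $v'$ to $i$ avoids $X_1$. Then $(j,i)$ is an external witness for $e'$, and $(*)$ holds for $e'$.

3. Otherwise, let $y$ be the last node of $X_1$ on that path, and use the first order. By (10), $x_i=\rho_{yi}x_y+\nu+\nu'$. Here $\nu$ is a combination of the vectors $n$ at strict descendants of $y$, and $\|\nu'\|\le C\epsilon\|\nu\|$, with $C$ depending only on $b$. Both vanish if $i=y$.

   The vector $\nu$ is orthogonal to $x_u$, to $x_y$, and to $n_w$ for all $w\in Z$. Put $L^2=\rho_{yi}^2\operatorname{dist}^2(x_y,\mathbb Rx_u)+\|\nu\|^2$. For $w\in Z$ we have $n_w\perp x_u$ and $\omega_w\le\epsilon$. Therefore
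   $$\operatorname{dist}(x_i,\mathbb Rx_u)\ge(1-C\epsilon)L,\qquad|\langle n_w,x_i\rangle|\le(1+C)\epsilon L.$$
   The projection of $n_w$ on $\operatorname{span}(x_u,x_i)$ thus has norm at most $(1+C)\epsilon/(1-C\epsilon)$. This is at most $\epsilon_0$ for small $\epsilon$, so $(*)$ holds for $e$.

Each case is impossible, which proves the claim.

Thus at most $|X|$ missed edges avoid $X$. At most $|X|$ edges have their child in $X$, and at most $|X|$ nodes of $\mathcal U$ lie in $X$. Hence $|\mathcal U|\le3|X|\le C(1+D)$. If $\mathcal U$ is nonempty, then $D\ge c_0$ by (7), and so $|\mathcal U|\le CD$. ∎

## Appendix C: Proof of Theorem 6(a) and (b)

*Upper bound for the star.* Let $u$ be the hub and $w$ a leaf with $\rho_{uw}=b$. Let $F$ consist of the $k$ weakest of the other edges. Give $(x_u,x_w)$ the minimizing law from Lemma 2(d) with $\Lambda=\Lambda_k$. Then
$$r_{uw}\ge\bar r:=\frac{b\sigma_u}{\sqrt{b^2\sigma_u^2+1-b^2}},$$
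since otherwise replacing $q(x_w\mid x_u)$ by $p(x_w\mid x_u)$ would lower the objective.

Put $m=\frac12(x_u+\sigma_ux_w/\sigma_w)$. For $(u,v)\in F$, let $x_v$ be $\rho_{uv}m$ plus independent noise of variance $1-\rho_{uv}^2$. Let the other leaves follow $p$ given $x_u$. Each $e\in F$ adds $\frac12\lambda_e\mathbb E(x_u-m)^2=\frac14\lambda_e\sigma_u^2(1-r_{uw})$ to the divergence, so $D=K_k^*$.

For $(u,v)\in F$ we have $r_{uv}=r_{wv}\le\bar r$, because $\mathbb Em^2\le\sigma_u^2$ and $\rho_{uv}\le b$. Kruskal's algorithm, with ties broken against $F$, therefore rejects all of $F$. By Proposition 1, $K_k\le K_k^*$. The two error events coincide for a star, so (a) follows once (b) is proved.

*Proof of (b).* Let $S$ be generic, and let $F$ be a set of $k$ missed edges at a node $u$, oriented away from $u$. Put $w=w(u)$.

Let $p^\circ$ be any centered Gaussian law of $(x_u,x_w)$ with $\operatorname{Var}x_u=\theta\le1$ and absolute correlation at most $b$. For a toll $\tau$ of $e\in F$ and any $\mu\ge\lambda_e$,
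$$\exp\big\{2D(q_{u,w}\|p^\circ)+2\mu\tau/\lambda_e\big\}\ge1+\theta\big(H(\mu,b)-1\big).\tag{12}$$
For type II, this follows from (6). For type I, Lemma 2(b),(d) and rescaling bound the left side below by $H(\theta\mu,b)$, and concavity gives (12).

If $w$ lies in no branch of $F$, apply Lemma 4 and then (12) with $p^\circ=p_{u,w}$. This gives $D\ge J(\Lambda(F),b)\ge K_k^*$.

Otherwise $w\in B_{e_1}$ for some $e_1=(u,v)\in F$. Since $(u,w)\in\hat{\mathcal E}$, we have $w\ne v$, and $(u,w)$ is a witness of type II for $e_1$. Take the corresponding form $Q'$ from Appendix A. Now $\tilde x=\pm x_u$, so $\min Q'=\gamma'x_u^2$ with $\gamma'\in\{\gamma_+,\gamma_-\}$.

Let $p'\propto\exp\{-(x_u^2+Q')/2\}$, a law on $(x_u,x_v,x_w)$. Since $\mathbb EQ'\le\mathbb EQ$,
$$D_{\{u,v,w\}}\ge\tfrac12\log h+D(q_{u,v,w}\|p'),\qquad h:=g(1+\gamma')\ge H(\lambda_{e_1},b).$$
Under $p'$, the variance of $x_u$ is $\theta=1/(1+\gamma')\in[1/h,1]$. Its conditional variance given $(x_v,x_w)$ is $1/(1+\lambda_{e_1})\ge1-b^2$. Its absolute correlation with $x_w$ is therefore at most $b$.

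If $k=1$, we are done. Otherwise, apply Lemma 4 to $F\setminus\{e_1\}$, and then (12) with $p^\circ=p'_{u,w}$ and $\mu=\Lambda(F)-\lambda_{e_1}$. We obtain
$$e^{2D}\ge h\big[1+\theta(H(\mu,b)-1)\big]\ge H(\lambda_{e_1},b)+H(\mu,b)-1\ge H(\Lambda(F),b).$$
The last step uses the concavity of $H$ and $H(0,b)=1$. ∎

## Appendix D: Proof of Theorem 6(c)

The case $k=1$ is part (b). Let $k\ge2$, and suppose that a generic $S$ has at least $k$ missed edges and $D<K_k^*$. Then $D\le C\log k$.

Root $T$ at a node $u_*$ that minimizes $\delta_u$. Write $\delta_*=\delta_{u_*}$ and $w_*=w(u_*)$. Every toll of type I is at least $\lambda_e\delta_*/4$. If $(u_*,w_*)\in\mathcal E$, then this edge is not missed, so no branch of a missed edge contains $u_*$ or $w_*$.

Suppose first that $(u_*,w_*)\in\mathcal E$ and that all missed edges are terminal. Apply Lemma 4 to the set of all missed edges. For a toll of type I, use Lemma 2(d) on $(u_*,w_*)$. For a toll of type II, use (6) with $\theta=1$. Either way $D\ge K_k^*$, a contradiction.

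In the remaining cases, we find a set $Y$ of at most six nodes and a number $\epsilon=\epsilon(a,b)>0$ such that
$$\exp\{2D_Y+\mu\delta_*/2\}\ge\tfrac14(1+\epsilon)(1-b^2)\mu\qquad\text{for all }\mu\ge0.\tag{13}$$

*Case 1: $(u_*,w_*)\notin\mathcal E$.* Then $\rho_{u_*w_*}\le b^2$. With $Y=\{u_*,w_*\}$, Lemma 2 bounds the left side of (13) below by $(1-b^4)\mu/4$.

*Case 2: $(u_*,w_*)\in\mathcal E$, and some missed edge $e_0=(u_0,v_0)$ lies in the branch of another.* Then $u_0\notin\{u_*,w_*\}$. By Lemma 2, it suffices to find $Y\supseteq\{u_*,w_*\}$ for which $D_Y-D_{\{u_*,w_*\}}$ is at least a positive constant. Put $\eta'=(1-b^2)^4/4$.

- If $\delta_{u_0}\ge\eta'$, take an external witness $(i,j)$ for $e_0$, and let $Y=\{u_*,w_*,u_0,i,v_0,j\}$. By (4) and (5), the difference is at least $c_0\eta'$.
- If $\delta_{u_0}<\eta'$, let $Y=\{u_*,w_*,u_0,w(u_0)\}$. The conditional variance of $x_{u_0}$ given the rest of $Y$ is at most $2\eta'$ under $q$. It is at least $4\eta'$ under $p$, by (9). The difference is thus at least $f(1/2)/2$.

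This proves (13).

Tolls of type II have similar slack. By concavity,
$$\frac{H(\lambda_e,b)-1}{\lambda_e}\ge\frac{H(\lambda(b),b)-1}{\lambda(b)}>\frac{1-b^2}4.$$
The last inequality is strict because $\alpha=0$ requires $t=1$, whereas $\beta=1-b^2$ requires $t=b$. After decreasing $\epsilon$, the middle bound in (6) gives, for a toll of type II of $e=(u,v)$ and for $\mu\ge\lambda_e$,
$$\exp\{2D_{\{u\}}+2\mu\tau/\lambda_e\}\ge\tfrac14(1+\epsilon)(1-b^2)\mu.\tag{14}$$

Let $F$ be the set of terminal missed edges whose branches avoid $Y$. By Lemma 5(b),(c), $F$ omits at most $CD+6$ missed edges. Hence $\Lambda(F)\ge\Lambda_k-C\log k$, and $F$ is nonempty for large $k$. Lemma 4, followed by (13) or (14), gives
$$e^{2D}\ge\tfrac14(1+\epsilon)(1-b^2)(\Lambda_k-C\log k).$$
On the other hand, $e^{2D}<H(\Lambda_k,b)\le C+\frac14(1-b^2)\Lambda_k$ by Lemma 2(c). Since $\Lambda_k\ge k\lambda(a)$, the two bounds are incompatible for $k\ge k_0(a,b)$. ∎

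## Appendix E: Proof of Theorem 6(d)

We use two published results.

- *Bijective exchange* [10]. For spanning trees $\mathcal E_1,\mathcal E_2$, there is a bijection $\phi:\mathcal E_1\setminus\mathcal E_2\to\mathcal E_2\setminus\mathcal E_1$ such that each $\mathcal E_2-\phi(e)+e$ is a spanning tree.
- *A metric on positive definite matrices* [11, Ch. 6]. If $e^{y_l}$ are the eigenvalues of $B^{-1}A$, then $\mathrm d(A,B)=(\sum_l y_l^2)^{1/2}$ is a metric.

We identify centered Gaussians with their covariances, so that $D(A\|B)=\frac12\sum_lf(e^{y_l})$. Let $S$ be generic, with missed set $F$ of size at least $k$, and put $\omega=2\sqrt D+2D$. From
$$\frac{y^2}{2+|y|}\le f(e^y)\le\frac{y^2}2e^{|y|}\tag{15}$$
we see that $D(A\|B)\le D$ implies $\mathrm d(A,B)\le\omega$. In particular, $|\log\sigma_v^2|\le\omega$ for every $v$.

*Step 1: Removing the variances.* Let $R$ be the signed correlation matrix of $S$. Let $\Sigma_\sigma$ be the covariance of $(x_v/\sigma_v)_v$ under $p$, so that $D=D(R\|\Sigma_\sigma)$. Let $\tilde\Sigma$ be the unit-variance model on $T$ defined by $\kappa(\tilde\rho_{uv})=\sigma_u\sigma_v\kappa(\rho_{uv})$ on each edge.

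The matrices $\Sigma_\sigma^{-1}$ and $\tilde\Sigma^{-1}$ agree off the diagonal, while $R$ and $\tilde\Sigma$ agree on it. Hence
$$D=D(R\|\tilde\Sigma)+D(\tilde\Sigma\|\Sigma_\sigma)\ge D(R\|\tilde\Sigma).$$
The identities $\kappa^2=\lambda(1+\lambda)$ and $\kappa(\rho)(1-\rho)=\rho/(1+\rho)$ give
$$\lambda(\tilde\rho_e)\ge e^{-2\omega}\lambda_e,\qquad1-\tilde b\ge e^{-\omega}(1-b),\quad\text{where }\tilde b=\max_e\tilde\rho_e.\tag{16}$$

*Step 2: A competing model.* Take the exchange bijection $\phi:F\to\hat{\mathcal E}\setminus\mathcal E$. Optimality of $\hat{\mathcal E}$ implies $r_{\phi(e)}\ge r_e$. Define a unit-variance model $\Sigma'$ on $\hat{\mathcal E}$ as follows. A common edge $e$ keeps the correlation $\tilde\rho_e$. The edge $\phi(e)$ receives $s_e\tilde\rho_e$, where $s_e$ is the sign of $R_{\phi(e)}$.

The inverses of $\Sigma'$ and $\tilde\Sigma$ have the same trace and the same determinant. Hence, for every correlation matrix $A$,
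$$D(A\|\Sigma')-D(A\|\tilde\Sigma)=\sum_{e\in F}\kappa(\tilde\rho_e)\big(A_e-s_eA_{\phi(e)}\big).\tag{17}$$
Taking $A=R$ gives $D(R\|\Sigma')\le D$. The triangle inequality yields $\mathrm d(\tilde\Sigma,\Sigma')\le2\omega$, and then (15) gives $D(\tilde\Sigma\|\Sigma')\le\omega^2e^{2\omega}$.

*Step 3: The two models are far apart.* The exchange bijection in the other direction gives a permutation $\pi$ of $F$ such that $\pi(e)$ lies on the path in $T$ joining the ends of $\phi(e)$. This path has at least two edges, so $0<\tilde\Sigma_{\phi(e)}\le\tilde b\,\tilde\rho_{\pi(e)}$. Take $A=\tilde\Sigma$ in (17). Since $\kappa$ is increasing, the rearrangement inequality gives
$$D(\tilde\Sigma\|\Sigma')\ge\sum_{e\in F}\kappa(\tilde\rho_e)\big(\tilde\rho_e-\tilde b\,\tilde\rho_{\pi(e)}\big)\ge(1-\tilde b)\sum_{e\in F}\lambda(\tilde\rho_e).$$

With (16), we conclude that $(1-b)\Lambda_k\le\omega^2e^{5\omega}$. By Lemma 2(c),
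$$K_k^*\le\tfrac12\log\big(1+\tfrac12\omega^2e^{5\omega}\big).$$
For an absolute $C$, the right side is at most $D(1+C\sqrt D)$ when $D\le1$, and at most $CD$ when $D\ge1$. Take the infimum over $S$. ∎

## Appendix F: Proof of Theorem 7

Root $T$ at a leaf, so that every other node $v$ has $\deg v-1$ children.

*Lower bound.* Let $S$ be generic with at least $k$ missed edges. Let $k_u$ count the missed edges from $u$ to its children, and let $k'_u$ count the terminal ones among them. Put $\bar\delta_u=\min\{1,\delta_u\}$.

The sum of tolls in the proof of Lemma 4, together with (5), gives $\sum_uk'_u\bar\delta_u\le D/c_0$. Also,
$$\log(1+k_u)\le(k_u-k'_u)+\log(1/\bar\delta_u)+k'_u\bar\delta_u.$$
Sum over $u\in\mathcal U$, and apply Lemma 5 with $Y=\{u\in\mathcal U:\delta_u<1\}$. This gives
$$\sum_u\log(1+k_u)\le|\mathcal U|+\big(4D+C_0|\mathcal U|\big)+D/c_0\le CD.$$

Reduce the $k_u$ until their sum is $k$. If the root still carries a unit, move it to a node $v$ with $k_v<\deg v-1$. Such a node exists because $k\le d-2$. Neither operation increases the sum of logarithms, so $L_k(T)\le CD$.

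*Upper bound.* Let $(k_v)$ attain $L_k(T)$. Form $F$ by choosing $k_v$ child edges at each node $v$, and let $\mu_v\le k_v\lambda(b)$ be the sum of their $\lambda_e$. Call $v$ *special* if $k_v\ge1$ or its parent edge is in $F$.

Generate $q$ from the root downward. A special $x_v$ is independent of its predecessors and has variance $(1-\rho_{uv}^2)/(1+\mu_v)$, where $u$ is its parent. Every other node follows $p$. All variances are then at most 1, and
$$2D=\sum_{v\text{ special}}\Big[\lambda(\rho_{uv})\sigma_u^2-\frac{\mu_v}{1+\mu_v}+\log(1+\mu_v)\Big].$$
For fixed $u$, the terms $\lambda(\rho_{uv})\sigma_u^2$ with $(u,v)\in F$ sum to at most $\mu_u/(1+\mu_u)$. The negative terms absorb them. Therefore
$$2D\le\sum_{v:\,k_v\ge1}\big[\lambda(b)+\log(1+k_v\lambda(b))\big]\le C\,L_k(T).$$

Every edge of $F$ has weight zero under $q$. The complete graph remains connected after removing $k\le d-2$ edges, so some MWST avoids $F$. Proposition 1 completes the proof. ∎
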